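# A multirate Steffensen-type method for ill-conditioned contractions: the cost of precision under Kantorovich conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A derivative-free method is proposed for equations $F(x)=0$ in a Banach space, where $I-F$ is a contraction of ratio $1-1/\beta$ and the divided differences of $F$ have modulus $\omega$. A value of $F$ with absolute error $2^{-p}$ is charged $w(p)$, where $w$ is a doubling function. Other operations are free. Let $2^{-P}$ be the largest radius allowed by a Kantorovich condition. For $w(n)\le\beta$, the method gains $n$ correct bits at cost
$$O\Big(n\beta\Big[\sum_{p=1}^{P}\sqrt{\omega(2^{-p})}\,\big(\sqrt{w(p)}-\sqrt{w(p-1)}\big)\Big]^2\Big).$$
A matching lower bound is proved for all deterministic methods in $\ell^\infty$. For $w(p)=p$, the cost is $O(n\beta)$ in every Banach space exactly when $\int_0\sqrt{\omega(t)/\log(1/t)}\,dt/t$ converges. For Hölder moduli the Kantorovich condition is removed, and nonexpansive maps with a fixed point near the centre of their domain are solved to residual $\varepsilon$ at cost $O(1/\varepsilon)$.

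*Keywords:* Steffensen-type methods; Variable precision; Complexity; Banach spaces

## 1. Introduction

We consider the approximate solution of
$$F(x)=0,\tag{1}$$
where $F$ acts in a Banach space and only inexact values of $F$ are available.

Starting from the two-step method of Potra and Pták [14], Amat and Busquier [1] introduced the derivative-free iteration
$$y_{n+1}=x_n-\Gamma_n^{-1}F(x_n),\qquad x_{n+1}=y_{n+1}-\Gamma_n^{-1}F(y_{n+1}),$$
where $\Gamma_n=[x_n-\alpha_nF(x_n),x_n+\alpha_nF(x_n);F]$ is a central divided difference. They keep the increment $\alpha_nF(x_n)$ well above the computer precision. Their semilocal theorem allows an arbitrary modulus $\omega$ for the divided differences. It requires $\beta\omega$ to be small near the starting point, where $\beta$ bounds $\|\Gamma_0^{-1}\|$.

This leaves open how precision, smoothness and conditioning are related. A perturbation argument asks for divided differences with error below $1/\beta$. For an ill-conditioned equation this means small increments, and hence accurate values of $F$, at every step.

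Brent [3] studied the total cost of variable-precision methods for a fixed scalar equation. For linear systems, Kiełbasiński [8] organized iterative refinement in a cascade of precisions, and inexact Krylov methods [16] relax the accuracy as the residual decreases. The accuracies required in these two approaches depend on the condition number. In optimization, optimal accuracy schedules for given algorithms are derived in [17], and costs that grow as a power of the reciprocal error are treated in [12].

The number of evaluations is better understood. For nonexpansive maps, $O(1/\varepsilon)$ exact evaluations give residual $\varepsilon$ [15]. For contractions, the worst-case rate of successive approximations cannot be improved, even by using derivatives [7].

Our aim is to determine how much precision these evaluations need when $I-F$ is a contraction of ratio $1-1/\beta$. We construct a method that applies central differences at all dyadic rates: frequent ones with large increments and low precision, and rare ones with small increments and high precision. Under a Kantorovich condition, and for $w(n)\le\beta$, it has the cost displayed in the abstract. This cost is optimal up to a constant factor among deterministic methods in $\ell^\infty$. In particular, for Hölder moduli the mean number of bits per evaluation stays bounded as $\beta\to\infty$, while the number of evaluations remains $O(n\beta)$.

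Several ingredients have classical origins. The cost model is that of [3,13]. Products by difference quotients are the basis of Jacobian-free methods [9]. Our decomposition in time is a causal multiresolution in the spirit of Harten [6]. One estimate in Section 4 uses Mineka's coupling [10]; couplings were applied to nonexpansive iterations in [2]. The lower bound uses a resisting oracle [11]. The squared sum of square roots has the form familiar from multilevel Monte Carlo [5], although our errors are not random. The integral in the abstract is Fernique's [4], with $\sqrt\omega$ as the modulus.

Section 2 fixes the model and analyzes the multirate iteration for a linear equation. Section 3 contains the semilocal theorem, and Section 4 removes the Kantorovich condition for Hölder moduli. The lower bound is proved in Section 5. Consequences and examples are collected in Section 6.

## 2. Preliminary analysis

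Let $X$ be a real Banach space with closed unit ball $B$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t$ nonincreasing and $\omega(1)\ge1$. Put $\omega(0)=\omega(0+)$ and $\omega_p=\omega(2^{-p})$. Then $\omega_p/2\le\omega_{p+1}\le\omega_p$ and $\omega_p\ge2^{-p}$.

We assume that $F:B\to X$ has a divided difference. That is, for all $x,y\in B$ there is a bounded linear operator with $[x,y;F](x-y)=F(x)-F(y)$. Our hypotheses are
$$\|[x,y;F]-[x',y';F]\|\le\omega\big(\max\{\|x-x'\|,\|y-y'\|\}\big),\tag{2}$$
$$\|I-[x,y;F]\|\le q:=1-1/\beta,\qquad\beta\ge2.\tag{3}$$
By (3), $\|x-y\|\le\beta\|F(x)-F(y)\|$.

For an integer $P\ge1$, put $r=2^{-P}/8$. Let $\mathcal F(X,\beta,P)$ be the class of operators satisfying (2), (3) and $\|F(0)\|\le r/\beta$. Each of them has a unique zero $x^*$, and $\|x^*\|\le r$.

A *method* successively chooses points $x\in B$ and integer precisions $p\ge1$, as functions of the previous answers. Each answer is an arbitrary vector within $2^{-p}$ of $F(x)$ and costs $w(p)$. We assume that $w$ is nondecreasing and
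$$w(0)=0,\qquad w(1)=1,\qquad w(2p)\le Aw(p).$$
All other operations are exact and free.

A method *gains $n$ bits* if its output satisfies $\|\hat x-x^*\|\le2^{-n}r$ for every operator in the class and all admissible answers. Its cost is the supremum of the total cost over these operators and answers. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $A$ and $\omega(1)$.

The central quantity is
$$\Phi(P)=\sum_{p=1}^P\sqrt{\omega_p}\,\big(\sqrt{w(p)}-\sqrt{w(p-1)}\big).$$
For $k\ge1$, let $p_k$ be the largest $p\in\{1,\dots,P\}$ with $\omega_p\ge2^{-k}$. This sequence increases strictly until it reaches $P$. For $p\le P$, the inequalities $p_k\ge p$ and $2^{-k}\le\omega_p$ are equivalent. Exchanging the order of summation therefore gives
$$c\,\Phi(P)\le S:=\sum_{k\ge1}2^{-k/2}\sqrt{w(p_k)}\le C\,\Phi(P).\tag{4}$$

**Central differences.** Let $\|x\|\le1/2$, $v\ne0$ and $\alpha=2^{-e}/\|v\|$, where $e\ge1$ is an integer. Compute
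$$\frac{F(x+\alpha v)-F(x-\alpha v)}{2\alpha}$$
from two values of precision $2e$. By (2), the result is within $(\omega_e+2^{-e})\|v\|$ of $[x,x;F]v$. Thus, for $T=I-[x,x;F]$,
$$Tv\text{ is available with error at most }2\omega_e\|v\|\text{ at cost }2w(2e).\tag{5}$$

**An averaging kernel.** Vector sequences below are indexed by $t\in\mathbb Z$ and vanish for $t\le0$. We write $(\Delta_uZ)_t=Z_t-Z_{t-u}$. The norm $\|Z\|_\infty$ is the supremum over all times up to a given one. All convolution kernels are supported on $t\ge0$, so no estimate involves later times.

Let $2^K\ge\beta$, and let $\delta_0,\dots,\delta_K>0$ satisfy
$$\sum_i\delta_i\le1,\qquad\delta_i\le2^{|i-j|/4}\delta_j.\tag{6}$$
Consider the geometric distributions $g_i(t)=2^{-i}(1-2^{-i})^t$, $t\ge0$, where $g_0$ is the unit mass at $0$. Define
$$\nu_i(t)=(g_i*g_i)(t-1),\qquad a=\sum_{i=0}^K\sigma_i\nu_i,$$
where $\sigma_i=2^{-i}\delta_i$ for $i\ge1$ and $\sigma_0=1-\sum_{i\ge1}\sigma_i$. Then $a$ is a probability distribution on $t\ge1$, with mean at most $1+2\sum_i\delta_i\le3$.

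We say that $N$ has *size $\xi$ at level $k$* if $\|N\|_\infty\le\xi$ and $\|\Delta_1N\|_\infty\le2^{1-k}\xi$. Convolution with $a$ preserves this property.

**Lemma 1.** *Let $N$ have size $\xi$ at level $k$, and let $u=2^j$, where $0\le j,k\le K$. Then, with an absolute constant $C_1$,*
$$\sum_{m\ge0}q^m\|\Delta_u^2(a^{*m}*N)\|_\infty\le C_1\frac{2^j}{\delta_j}\,2^{-3(k-j)_+/4}\,\xi.$$

**Proof.** We have
$$\|\Delta_ug_i\|_1\le2\min\{1,2^{j-i}\},\qquad\|\Delta_uN\|_\infty\le2\xi\min\{1,2^{j-k}\}.$$
Put one difference on $g_i$, and the other on the second $g_i$ or on $N$. This gives
$$\|\Delta_u^2(g_i*g_i*N)\|_\infty\le4\xi\,2^{-(i-j)_+}\,2^{-(\max\{i,k\}-j)_+}.\tag{7}$$

The kernel $a^{*m}$ is the expectation of $\nu_{i_1}*\dots*\nu_{i_m}$, where the indices are independent with distribution $\sigma$. Let $I_m$ be the largest index, with $I_0=0$. We apply (7) with $i=I_m$.

For $i<K$ we have $\Pr(I_m=i)\le(1-\sigma_{i+1})^m$. For $i=K$ we use $\sum_m q^m=\beta\le2^K$. In both cases, (6) yields
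$$\sum_mq^m\Pr(I_m=i)\le3\cdot2^i/\delta_i.$$
Write $l=(k-j)_+$ and use (6) once more. The sum in the statement is at most
$$12\,\xi\,\frac{2^j}{\delta_j}\Big(2^{-l}\sum_{d\ge0}2^{-3d/4}+\sum_{d\ge1}2^{d/4-\max\{d,l\}}\Big),$$
where the two series correspond to $i\le j$ and $i>j$. The bracket is $O(2^{-3l/4})$. $\square$

**A causal decomposition.** Put $\Pi_0Z=Z$. For $k\ge1$ and $u=2^k$, let $\Pi_kZ$ be affine between consecutive multiples of $u$, with
$$(\Pi_kZ)_t=2Z_{t-u}-Z_{t-2u},\qquad t\in u\mathbb Z.$$
With $D^k=\Pi_kZ-\Pi_{k+1}Z$, we have for every $J\ge1$
$$Z=D^0+\dots+D^{J-1}+\Pi_JZ.\tag{8}$$

The sequence $D^k$ is affine between consecutive multiples of $u=2^k$, which we call its nodes. Write $E=\Delta_u^2Z$. For $k\ge1$, direct substitution gives
$$D^k_t=\begin{cases}2E_{t-u}+E_{t-2u},&t/u\text{ even},\\[2pt] E_{t-u}+E_{t-2u}+\tfrac12E_{t-3u},&t/u\text{ odd}.\end{cases}$$
For $k=0$ the same formulas hold with the additional term $E_t$. Hence
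$$\|D^k_t\|\le4\|\Delta_{2^k}^2Z\|_\infty\quad\text{at every node }t.\tag{9}$$
For $k\ge1$, the nodal values of $D^k$ and $\Pi_kZ$ at $t$ involve only times up to $t-2^k$.

**The multirate iteration.** Let $T$ be linear with $\|T\|\le q$, and let $b\in X$. Put $f_t=\min\{1,t2^{-K}\}\,b$ for $t\ge0$, and iterate
$$Z_t=f_t+(a*Y)_t,\qquad Y=Y^0+\dots+Y^K.\tag{10}$$
Here $Y^k$ is affine between consecutive multiples of $2^k$. Its nodal values approximate those of $TD^k$ for $k<K$, and those of $T\Pi_KZ$ for $k=K$. At level $k$, each product $Tv$ is computed with error at most $\eta_k\|v\|$.

Once $Z_t$ is known, we compute $Y^0_t$. We also compute $Y^k_{t+2^k}$ for every $k\ge1$ such that $2^k$ divides $t$. Thus (10) is explicit.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $2^K\ge128\beta$, and let $\eta_0,\dots,\eta_K>0$ satisfy $\sum_k2^k\eta_k\le c_0$. Then, for suitable $\delta_i$, iteration (10) produces $d$ with*
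$$\|d\|\le2\beta\|b\|,\qquad\|b-(I-T)d\|\le\|b\|/7,$$
*using at most $2^{K+1-k}$ products at level $k$.*

**Proof.** Set
$$\delta_j=(12c_0)^{-1}\sum_i2^{-|i-j|/4}\,2^i\eta_i.$$
Since $\sum_{d\in\mathbb Z}2^{-|d|/4}<12$, condition (6) holds. Moreover, $\eta_j\le12c_0\delta_j2^{-j}$.

By (8), $Y=TZ+N$ with $N=\sum_kN^k$, where $N^k$ interpolates the nodal errors at level $k$. Therefore
$$Z=\sum_{m\ge0}T^m\,a^{*m}*(f+a*N).\tag{11}$$
We claim that every nodal error at level $k$ is at most
$$\xi_k=2^{(k-K)/2}\|b\|/100.$$

Assume this for the products computed before time $t$. Up to time $t-1$, the sequence $N^k$ then has size $\xi_k$ at level $k$, and $\|N\|_\infty\le\|b\|/25$. Also, $f$ has size $\|b\|$ at level $K$. Up to time $t$, formula (11) gives $\|Z\|_\infty\le2\beta\|b\|$, and Lemma 1 gives
$$\|\Delta_{2^j}^2Z\|_\infty\le C_1\frac{2^j}{\delta_j}\Big(2^{-3(K-j)/4}\|b\|+\sum_k2^{-3(k-j)_+/4}\xi_k\Big)\le C_2\frac{2^j}{\delta_j}\,\xi_j,$$
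with $C_2$ absolute.

By (9), a product computed at time $t$ at a level $j<K$ has error at most $48c_0C_2\xi_j$. At level $K$ the error is at most $3\eta_K\|Z\|_\infty\le6c_0\|b\|$. For small $c_0$, this proves the claim.

Let $d$ be the mean of $Z_t$ over $2^K<t\le2^{K+1}$. Shifting this window back by $s$ changes the mean by at most $2s2^{-K}\|Z\|_\infty$. Since $a$ has mean at most $3$, averaging (10) gives
$$\|d-b-Td\|\le\big(12\beta2^{-K}+1/25\big)\|b\|\le\|b\|/7.$$
Only the nodes in $(0,2^{K+1}]$ are needed. $\square$

## 3. A semilocal convergence theorem

We now freeze the divided difference at the starting point and solve each correction equation by (10). The increments are chosen to balance the cost of the levels against the condition in Lemma 2.

**Theorem 1.** *There is an absolute constant $c_*\in(0,1)$ with the following property. Let $X$ be any Banach space, and assume*
$$\beta\,\omega(2^{-P})\le c_*.\tag{12}$$
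*For every $n\ge1$ there is a method that gains $n$ bits on $\mathcal F(X,\beta,P)$ at cost at most*
$$Cn\big(\beta\,\Phi(P)^2+w(P)+w(n)\big).$$

**Proof.** Take $c_*=c_0/2048$, and choose $K$ with $128\beta\le2^K<256\beta$. With $S$ as in (4), define
$$\tau_k=2^{k/2}\sqrt{w(p_k)}\,/S.$$This sequence increases to infinity, $\tau_1\le2$, and
$$\sum_k2^{-k}\tau_k=1,\qquad\sum_k\frac{w(p_k)}{\tau_k}=S^2.\tag{13}$$

Fix an integer $s$ with $2^{3-s}\le c_0/2$. For $0\le j\le K$, let $k(j)$ be the largest $k$ with $\tau_k\le2^{j+s}$, and put
$$e_j=\min\{P,\ p_{k(j)}+1\}.$$
Then $\omega_{e_j}\le\max\{2^{-k(j)},\omega_P\}$. At level $j$ we use (5) with $x=0$ and $e=e_j$. Thus $T=I-[0,0;F]$ and $\eta_j=2\omega_{e_j}$.

If $k(j)=k$, then $\tau_k\le2^{j+s}<\tau_{k+1}$. Summing geometric series and using (12) and (13), we obtain
$$\sum_j2^j\eta_j\le2^{2-s}\sum_k2^{-k}\tau_{k+1}+2^{K+2}\omega_P\le2^{3-s}+1024c_*\le c_0.$$
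So Lemma 2 applies. One application costs at most
$$\sum_j2^{K+2-j}w(2e_j)\le C\beta\sum_k\frac{w(p_k)}{\tau_k}\le C\beta\,\Phi(P)^2.$$

Put $x_0=0$ and $\rho_i=2^{-i}r/\beta$, and assume inductively that $\|F(x_i)\|\le\rho_i$. Compute $b_i$ within $\rho_i/16$ of $-F(x_i)$. Apply Lemma 2 to obtain $d_i$, and set $x_{i+1}=x_i+d_i$.

Since $\|d_i\|\le3\beta\rho_i$, every iterate has norm at most $6r<2^{-P}$. Moreover,
$$F(x_{i+1})=\big(F(x_i)+b_i\big)+\big((I-T)d_i-b_i\big)+\big([x_{i+1},x_i;F]-[0,0;F]\big)d_i,$$
so that
$$\|F(x_{i+1})\|\le\Big(\frac1{16}+\frac16+3c_*\Big)\rho_i\le\rho_{i+1}.$$
Consequently $\|x_n-x^*\|\le\beta\rho_n=2^{-n}r$.

Finally, (12) and $\omega_P\ge2^{-P}$ imply $\log_2\beta\le P$. Hence precision $n+2P+7$ suffices for each $b_i$, at cost at most $C(w(P)+w(n))$. $\square$

## 4. A convergence theorem without the Kantorovich condition

In this section
$$\omega(t)=Lt^\theta,\qquad L\ge1,\quad0<\theta\le1,$$
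and $\gamma=\theta/9$. Constants may depend on $L$, $\theta$ and $A$. A single divided difference is no longer accurate along the whole trajectory, so we apply the multirate iteration to the nonlinear equation itself.

**Lemma 3.** *Assume (2) and (3). Let $\|x\|\le1/4$ and $\|F(x)\|\le\rho$, where $0<\rho\le1/(32\beta)$. A point $x'\in B$ with $\|F(x')\|\le\rho/2$ can be computed at cost*
$$C\big(\beta+\beta^{1-\gamma}\,w(\lceil\log_2(1/\rho)\rceil)\big).$$

**Proof.** For bounded $\beta$, a bounded number of inexact steps $x\mapsto x-F(x)$ suffices. We may therefore assume that $\beta$ is large.

*The iteration.* Put
$$K=\lceil\log_2\beta\rceil,\quad\delta_i=(i+12)^{-2},\quad J=\lfloor\gamma\log_2\beta\rfloor,\quad\Lambda=\lceil32\beta\rceil,\quad\zeta=\rho\beta^{-\gamma}.$$
Then (6) holds. The map $G(z)=z-F(x+z)+F(x)$ is a contraction of ratio $q$, and $G(0)=0$.

Compute $b$ within $\zeta/4$ of $-F(x)$, and let $f_t=\min\{1,t/\Lambda\}b$ for $t\ge0$. We run $Z=f+a*Y$ until time $\Lambda$, now with $Y=Y^0+\dots+Y^J$, defined as follows.

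- The nodal values of $Y^J$ are those of $G(\Pi_JZ)$, computed with error at most $\zeta/2$.
- For $k<J$, a nodal value of $Y^k$ computed at time $s$ approximates that of $T_sD^k$, where $T_s=I-[x+Z_s,x+Z_s;F]$. The accuracy is $\eta_k=c'\delta_k2^{-k}$, with $c'$ a small constant.

Write $Y=G(Z)+N$ and $N=N'+\sum_{k<J}N^k$, where $N^k$ interpolates the errors of the products at level $k$. We prove by induction on time that
$$\|N'_t\|\le\zeta,\quad\text{and every nodal error at level }k<J\text{ is at most }2^{k/2}\zeta.\tag{14}$$

Assume (14) before time $t$. Then $\|N\|_\infty\le C\rho\beta^{-\gamma/2}$ up to time $t-1$. Up to time $t$,
$$\|Z\|_\infty\le\beta(\|b\|+\|N\|_\infty)\le3/32.$$
In particular, all evaluation points lie in $B$.

*First differences.* Let $V_j=\|\Delta_{2^j}Z\|_\infty$ and $\varphi=\|b\|/\Lambda$. Fix $j<K$, put $u=2^j$, and let a tilde denote delay by $u$.

Since $(1-2^{-j-1})^u\ge1/2$, we have $g_{j+1}\ge(g_{j+1}+\tilde g_{j+1})/3$. Thus
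$$a=a'+\lambda_j(\nu_{j+1}+\tilde\nu_{j+1}),\qquad\lambda_j=\sigma_{j+1}/3,$$
where $a'\ge0$ has mass $1-2\lambda_j$. Using $\Delta_u(Y+\tilde Y)=\Delta_{2u}Y$, we get
$$V_j\le2^j\varphi+2\|N\|_\infty+q\big((1-2\lambda_j)V_j+\lambda_jV_{j+1}\big).$$
Also $V_K\le2^K\varphi+2\|N\|_\infty+qV_K$.

For $V'_j=(V_j-\beta2^j\varphi)_+$, these inequalities imply
$$V'_j\le\|N\|_\infty/\lambda_j+V'_{j+1}/2,\qquad V'_K\le2\beta\|N\|_\infty.$$
Since $2^{-j}/\lambda_j=6(j+13)^2$, it follows that
$$V_0\le\beta\varphi+CK^3\|N\|_\infty\le\rho/10.\tag{15}$$

*Second differences.* Fix a time $t'\le t$. Put $T=T_{t'}$, $H=G(Z)-TZ$ and $M=\lceil\beta^{4\gamma}\rceil$. Substituting the recurrence into itself gives
$$Z=\sum_{m<M}T^m\,a^{*m}*(a*N+f+a*H)+T^Ma^{*M}*Z.$$
Apply $\Delta_u^2$ at time $t'$, where $u=2^j$ and $j<J$. There are four contributions.

1. By Lemma 1 and (14), the terms containing $N$ contribute at most $C(2^j/\delta_j)2^{j/2}\zeta$.

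2. The terms containing $f$ contribute at most $2Mu\varphi\le Cu\zeta$.

3. By (2) and (15), $\|(\Delta_uH)_s\|\le Lu\rho\,(\rho(t'-s+u))^\theta$ for $s\le t'$. The mean of $a^{*(m+1)}$ is at most $3M$. By Jensen's inequality, the terms containing $H$ contribute at most $CMu\rho(M/\beta)^\theta\le Cu\zeta$.

4. Choose $i$ with $2^i\le\sqrt M<2^{i+1}$. Condition on whether the index $i$ occurs in the mixture defining $a^{*M}$. This gives
$$\|\Delta_ua^{*M}\|_1\le2^{1-i}u+2(1-\sigma_i)^M\le C\beta^{-\gamma}.$$
By (15), the last term contributes at most $Cu\zeta$.

Hence $\|\Delta_{2^j}^2Z\|_\infty\le C(2^j/\delta_j)2^{j/2}\zeta$, with $C$ independent of $c'$. By (9), the new nodal errors satisfy (14) if $c'$ is small.

*The nonlinear remainder.* Suppose that, in the definition of $Y_t$, we replace every $T_s$ by $T_t$ and $G$ by $z\mapsto G(Z_t)+T_t(z-Z_t)$, and omit all evaluation errors. By (8), the result is exactly $G(Z_t)$.

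By (15), all the base points and top-level nodal points involved are within $C2^J\rho$ of $Z_t$. The nodal values of $D^k$ are $O(2^k\rho)$. Therefore
$$\|N'_t\|\le\zeta/2+C(2^J\rho)^{1+\theta}\le\zeta/2+C\rho\beta^{-7\gamma}\le\zeta.$$
This completes the induction.

*Output and cost.* For $x'=x+Z_\Lambda$, the recurrence gives
$$\|F(x')\|\le\|F(x)+b\|+\|Z_\Lambda-b-G(Z_\Lambda)\|\le\zeta+3V_0+\|N\|_\infty\le\rho/2.$$

By (5), level $k<J$ uses $O(\beta2^{-k})$ evaluations of precision $O(k+1)$. A doubling function grows at most polynomially, so these levels together cost $O(\beta)$. Level $J$ and the computation of $b$ use $O(\beta^{1-\gamma})$ evaluations of precision $O(\log(1/\rho))$. $\square$

**Theorem 2.** *Let $X$ be any Banach space, and let $\omega(t)=Lt^\theta$.*

(a) *If $w(n)\le\beta^{\theta/9}$, then $n$ bits can be gained on $\mathcal F(X,\beta,2)$ at cost $Cn\beta$.*

(b) *Let $F$ satisfy (2) and $\|I-[x,y;F]\|\le1$, and let it have a zero of norm at most $r_0=2^{-10}$. For every $0<\varepsilon<1$, a point with $\|F(x)\|\le\varepsilon$ can be computed at cost $C/\varepsilon$.*

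**Proof.** (a) Apply Lemma 3 with $\rho=2^{-i}/(32\beta)$, $0\le i<n$, starting at $0$. All iterates are within $1/32$ of $x^*$, so they have norm at most $1/16$. Each application costs $O(\beta)$.

(b) For $\beta=2,4,8,\dots$, put $F_\beta(x)=(1-1/\beta)F(x)+x/\beta$. This operator satisfies (2) and (3). At the given zero $x^*$ of $F$ we have $\|F_\beta(x^*)\|\le r_0/\beta$. Consequently
$$\|x\|\le2r_0+\beta\|F_\beta(x)\|,\qquad x\in B.\tag{16}$$

Suppose that $\|F_\beta(x)\|\le r_0/\beta$. Then
$$\|x\|\le3r_0,\qquad\|F(x)\|\le8r_0/\beta,\qquad\|F_{2\beta}(x)\|\le32r_0/(2\beta).$$
Five applications of Lemma 3 to $F_{2\beta}$ reduce the last bound to $r_0/(2\beta)$. They are permitted by (16), and they cost $O(\beta)$.

The process starts from $\|F_2(0)\|\le r_0$, and it stops when $\beta\ge8r_0/\varepsilon$. The costs form a geometric series. $\square$

## 5. An optimality theorem

The next result applies to all deterministic methods, with unrestricted memory. It does not require (12).

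**Theorem 3.** *Let $\beta\ge2$, $P\ge1$ and $n\ge1$. Every method that gains $n$ bits on $\mathcal F(\ell^\infty,\beta,P)$ has cost at least $c\,n\beta\,\Phi(P)^2$.*

**Proof.** Let $W$ be the cost of the method. We may assume that it is finite.

The two operators $F_\pm(x)=(x\mp r\mathbf 1)/\beta$ belong to the class. At precisions below $P$, the answer $x/\beta$ is admissible for both. Since their zeros are $2r$ apart,
$$W\ge w(P).\tag{17}$$

*The operators.* Let $K$ be the first index with $p_K=P$. For $1\le k\le K$, put
$$\pi_k=2^{-k-2},\qquad\pi=\sum_k\pi_k,\qquad h_k=2^{-p_k},\qquad H_k=2^kh_k.$$
Let $\chi$ be the odd function whose derivative is $1$ on $[0,1]$, $2-t$ on $[1,2]$, and $0$ on $[2,\infty)$. Set $\chi_k(t)=H_k\chi(t/H_k)$.

We work in $\ell^\infty(\Gamma)$, where $\Gamma=\mathbb N\cup\{s_0^+,s_0^-\}$. Given any maps $\phi_k:\mathbb N\to\Gamma$, define
$$F(x)(s_0^\pm)=\big(x(s_0^\pm)\mp r\big)/\beta,$$
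$$F(x)(s)=(\beta^{-1}+\pi)\,x(s)-\sum_k\pi_k\,\chi_k\big(x(\phi_k(s))\big),\qquad s\in\mathbb N.$$
Then $\|F(0)\|=r/\beta$ and $\|I-F'(x)\|\le q$. For $t=\|x-y\|$,
$$\|F'(x)-F'(y)\|\le\sum_k\pi_k\min\{1,t/H_k\}.$$

Recall that $\omega(h_k)\ge2^{-k}$. The terms with $h_k\le t$ therefore sum to at most $\omega(t)/2$. Each remaining term is at most $\pi_k\omega(h_k)t/h_k\le\pi_k\omega(t)$. Hence $F$ belongs to the class, with $[x,y;F]$ the mean of $F'$ over the segment.

A query of precision $p$ is said to have *level* $l$, where $l$ is the number of indices $k\le K$ with $p_k\le p$. Since $p_1<\dots<p_K$,
$$\sum_{k>l}\pi_k\sup|\chi_k|=\frac38\sum_{k>l}2^{-p_k}\le\frac38\,2^{-p}.\tag{18}$$

*The answers.* We choose the maps $\phi_k$ while the method runs. Let $\ell_k(i)$ be the last index $j<i$ whose query has level at least $k$. If there is none, put $\ell_k(i)=0$.

Start with $U_0=\mathbb N$. Suppose that the $i$th query is $x_i$, with precision $p$ and level $l$. Choose an infinite set $V_i\subset U_{i-1}$ on which $x_i$ varies by at most $2^{-p}$. Choose two distinct points $s_i^\pm\in V_i$, and put $U_i=V_i\setminus\{s_i^+,s_i^-\}$. Now fix
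$$\phi_k(s_i^-)=s^-_{\ell_k(i)},\qquad\phi_k(s)=s^+_{\ell_k(i)}\quad\text{for all other }s\in U_{i-1}\setminus U_i.\tag{19}$$
Outside $U_i$, the value of $F(x_i)$ is determined, and we return it exactly. At $s\in U_i$ we return
$$(\beta^{-1}+\pi)\,x_i(s)-\sum_{k\le l}\pi_k\,\chi_k\big(x_i(s_i^+)\big).$$

Suppose that the method stops after $I$ queries with output $\hat x$. Choose distinct points $s_{I+1}^\pm\in U_I$ at which the values of $\hat x$ differ by at most $2^{-n-1}r$. Complete the maps by (19), with $U_{I+1}=\emptyset$.

All answers are admissible for the resulting operator. Indeed, a point $s\in U_i$ receives its images at some time $i'>i$. If $k$ is at most the level of query $i$, then $\ell_k(i')\ge i$, and so $\phi_k(s)\in V_i$. These terms contribute an error of at most $\pi2^{-p}\le2^{-p}/4$. The other terms are bounded by (18).

The maps can be completed in this way after any finite number of queries. Since $W$ is finite, the method does stop.

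*The zero.* Define
$$m_0=r,\qquad(\beta^{-1}+\pi)\,m_i=\sum_k\pi_k\,m_{\ell_k(i)}.\tag{20}$$
Then $0<m_i\le r\le H_k$. The zero of $F$ equals $-m_i$ at $s_i^-$, and $m_i$ at the other points treated at time $i$. Comparing it with $\hat x$ at $s_{I+1}^\pm$ gives
$$m_{I+1}\le\tfrac54\,2^{-n}r.$$

Consider independent Poisson clocks of rates $\pi_k$. A particle starts at $I+1$ and jumps from $i$ to $\ell_k(i)$ whenever clock $k$ rings. Let $\Theta$ be the time at which it reaches $0$. Conditioning on the first jump and using (20), we find $m_{I+1}=r\,\mathbb Ee^{-\Theta/\beta}$. Jensen's inequality yields
$$\mathbb E\Theta\ge\beta\big(n\log2-\log(5/4)\big)\ge n\beta/3.\tag{21}$$

*The cost.* Give the indices $0$ and $I+1$ level $K$. A *$k$-block* is an interval between two consecutive indices of level at least $k$. Jumps caused by clocks $1,\dots,k$ cannot pass over its endpoints.

For a $k$-block $Q$, let $t_k(Q)$ be the expected time needed to cross it using only these clocks. Put $d_k=w(p_k)-w(p_{k-1})$, with $p_0=0$, and
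$$W_k(Q)=\sum_{l\le k}d_l\,\#\{l\text{-blocks contained in }Q\}.$$
We claim that
$$W_k(Q)\ge B_k^2\,t_k(Q),\qquad B_k=\sum_{l\le k}\sqrt{\pi_ld_l/2}.\tag{22}$$

For $k=1$ this follows from $t_1(Q)=1/\pi_1$.

Let $k>1$, and let $t$ be the sum of $t_{k-1}$ over the $(k-1)$-blocks in $Q$. The crossing time with $k$ clocks is the minimum of two independent variables. One is the crossing time with $k-1$ clocks, which has mean $t$. The other is exponential with rate $\pi_k$. By concavity,
$$t_k(Q)\le\frac{1-e^{-\pi_kt}}{\pi_k}\le\frac{t}{1+\pi_kt/2}.$$
By induction, $W_k(Q)\ge B_{k-1}^2t+d_k$. The Cauchy–Schwarz inequality now gives
$$\frac{W_k(Q)}{t_k(Q)}\ge\Big(B_{k-1}^2+\frac{d_k}{t}\Big)\Big(1+\frac{\pi_kt}{2}\Big)\ge B_k^2,$$
which proves (22).

A query of level $l$ costs at least $d_1+\dots+d_l$, and the artificial index $0$ accounts for $w(P)$. Summing (22) over the $K$-blocks and using (17) and (21), we obtain
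$$2W\ge W+w(P)\ge B_K^2\,n\beta/3.$$
Finally, $\sqrt{w(p_k)}\le\sum_{l\le\min\{k,K\}}\sqrt{d_l}$. Thus $S\le CB_K$, and (4) completes the proof. $\square$

Taking $P=2$ shows that Theorem 2(a) has optimal order in $\ell^\infty$. The same follows for Theorem 2(b), for small $\varepsilon$, by taking $P=7$, $n=1$ and $\beta=2^{-11}/\varepsilon$.

## 6. Consequences and examples

Assume that $\omega(0+)=0$. Let $P(\beta)$ be the least integer satisfying (12), so that $2^{-P(\beta)}$ is the largest dyadic radius allowed in Theorem 1.

**Corollary 1.** *Let $w(n)\le\beta$. The least cost of gaining $n\ge1$ bits on $\mathcal F(\ell^\infty,\beta,P(\beta))$ lies between two constant multiples of*
$$n\beta\,\Phi(P(\beta))^2.$$
*The upper bound holds in every Banach space.*

*For $w(p)=p$, the least cost is $O(n\beta)$, uniformly in $\beta$ and in the space, if and only if*
$$\int_0^{1/2}\sqrt{\frac{\omega(t)}{\log(1/t)}}\;\frac{dt}{t}<\infty.\tag{23}$$

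**Proof.** Write $P=P(\beta)$. By minimality, $\beta\omega_P>c_*/2$. Hence
$$\beta\,\Phi(P)^2\ge\beta\omega_Pw(P)\ge c\,w(P).$$
Also $\Phi(P)^2\ge\omega_1\ge1/2$, so $w(n)\le2\beta\Phi(P)^2$. Theorems 1 and 3 now give the first assertion.

For $w(p)=p$, the quantity $\Phi(P)$ is comparable to $\sum_{p\le P}\sqrt{\omega_p/p}$. This sum is bounded exactly when (23) holds, and $P(\beta)\to\infty$. $\square$

Table 1 compares the optimal cost with that of successive approximations run at the fixed precision $n+P+\log_2\beta+O(1)$. All entries are orders of magnitude obtained from the formulas above.

**Table 1.** Cost of gaining a fixed number of bits in $\ell^\infty$, for $w(p)=p$ and $\beta\to\infty$.

| $\omega(2^{-p})$ | $P(\beta)$ | Successive approximations | Optimal cost |
|---|---|---|---|
| $2^{-\theta p}$ | $\log\beta$ | $\beta\log\beta$ | $\beta$ |
| $p^{-s}$, $s>1$ | $\beta^{1/s}$ | $\beta^{1+1/s}$ | $\beta$ |
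| $1/(p\log^2p)$ | $\beta/\log^2\beta$ | $\beta^2/\log^2\beta$ | $\beta(\log\log\beta)^2$ |
| $1/p$ | $\beta$ | $\beta^2$ | $\beta\log^2\beta$ |
| $p^{-s}$, $0<s<1$ | $\beta^{1/s}$ | $\beta^{1+1/s}$ | $\beta^{1/s}$ |

The modulus in the third row satisfies Dini's condition $\int_0\omega(t)\,dt/t<\infty$. That condition is therefore not sufficient for a cost of order $n\beta$.

Next, consider $\omega(0+)>0$, the case used in [1] for nondifferentiable operators. Then $\Phi(P)^2\ge\omega(0+)\,w(P)$. If $P\ge\max\{n,\log_2\beta\}$, successive approximations cost $O(n\beta w(P))$. By Theorem 3, this is optimal in $\ell^\infty$, with constants depending also on $\omega(0+)$. For this class, varying the precision saves at most a constant factor.

In summary, under the Kantorovich condition and for $w(n)\le\beta$, the worst-case evaluation cost over Banach spaces is determined up to constants for every admissible modulus and every doubling cost function. The bounds do not charge vector arithmetic. The lower bound concerns deterministic methods in $\ell^\infty$, and we do not know whether (23) remains necessary in Hilbert spaces.

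## References

[1] S. Amat, S. Busquier, A two-step Steffensen's method under modified convergence conditions, J. Math. Anal. Appl. 324 (2006) 1084–1092.

[2] M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. 227 (2018) 163–188.

[3] R.P. Brent, Multiple-precision zero-finding methods and the complexity of elementary function evaluation, in: J.F. Traub (Ed.), Analytic Computational Complexity, Academic Press, New York, 1975, pp. 151–176.

[4] X. Fernique, Continuité des processus gaussiens, C. R. Acad. Sci. Paris 258 (1964) 6058–6060.

[5] M.B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008) 607–617.

[6] A. Harten, Multiresolution representation of data: A general framework, SIAM J. Numer. Anal. 33 (1996) 1205–1256.

[7] U. Jang, E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

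[8] A. Kiełbasiński, Iterative refinement for linear systems in variable-precision arithmetic, BIT 21 (1981) 97–103.

[9] D.A. Knoll, D.E. Keyes, Jacobian-free Newton–Krylov methods: A survey of approaches and applications, J. Comput. Phys. 193 (2004) 357–397.

[10] J. Mineka, A criterion for tail events for sums of independent random variables, Z. Wahrsch. Verw. Gebiete 25 (1973) 163–170.

[11] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[12] A. Paing, A. Jacot, Convex optimization is free when accuracy is expensive, arXiv:2609.35418, 2026.

[13] L. Plaskota, Noisy Information and Computational Complexity, Cambridge Univ. Press, Cambridge, 1996.

[14] F.A. Potra, V. Pták, Nondiscrete Induction and Iterative Processes, Res. Notes Math., vol. 103, Pitman, Boston, 1984.

[15] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640–660.

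[16] V. Simoncini, D.B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, SIAM J. Sci. Comput. 25 (2003) 454–477.

[17] G. Van Dessel, F. Glineur, Optimal inexactness schedules for tunable oracle based methods, arXiv:2309.07787, 2023.
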